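# Deterministic Conditions under Which Generic Low-Tucker-Rank Tensor Completion Reduces to Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all completions of a generic tensor of order $d\ge3$ and known Tucker rank, for a broad class of deterministic sampling patterns. The rank components must be comparable, and a generic core must have only scalar symmetries. This includes every rank $(r,\dots,r)$ with $r\ge7$. The pattern must be well spread, with slices of comparable sizes and small overlaps, and the rank of its incidence matrix must not drop too fast when slices are deleted. Under these assumptions, every completion is a diagonal rescaling of the sampled tensor. Hence finite completability, unique completability and the exact numbers of real and complex completions are the same as in rank one, and a Smith normal form computes them. No randomness, expansion or connectivity is assumed. If any two slices share at most one sample, the theorem asks for $O(r)$ samples per slice and $O(r^d)$ in total, which is optimal up to constants. The proof rests on a pinning lemma for transcendence degree.

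**Index Terms.** Low-rank tensor completion, Tucker rank, finite completability, unique completability, transcendence degree, pinning lemma.

## I. Introduction

A low-rank model can fill in the missing part of a data array only if the observed part leaves little freedom. For generic data, the amount of freedom depends on the positions of the samples. The basic task is therefore to look at a sampling pattern and say how many completions it allows.

For matrices, this question was studied algebraically in [2], [3]. Ashraphijuo, Aggarwal and Wang [1] raised it for the Tucker rank and proposed Hall-type counting conditions. Their motivating example shows that the rank constraints can determine a tensor jointly even when none does so separately. Their analysis, however, leaves at least one rank component unused. When the whole rank vector is known, they state only sufficient conditions.

Kahle, Kubjas, Kummer and Rosen [4] settled rank one, where the answer is governed by an integer lattice. Cruickshank, Mohammadi, Nixon and Tanigawa [5] gave sufficient conditions of packing and stress type for rigidity models that include CP completion. Hamaguchi and Tanigawa [6] treated fixed CP rank under uniformly random sampling. Exact recovery is also known for specially designed patterns [7], [8], and error bounds are known for expanders [9], [10]. In graph rigidity, Villányi [11] proved that high connectivity forces uniqueness. We know of no earlier description of all Tucker completions for a comparably general class of patterns.

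We use all $d$ rank components and address three problems. Throughout, the rank vector satisfies Assumption 1 below.

- **Problem (i): Describing all completions.** Multiplying slices by nonzero scalars preserves the Tucker rank. Theorem 2 shows that this is the only ambiguity when the pattern is regular, is spread and has small load (Definition 1). It is enough that the slices be covered by such subpatterns.
- **Problem (ii): Deciding finite and unique completability.** For those patterns, Corollary 1 gives necessary and sufficient conditions and counts the completions.
- **Problem (iii): Verifying the hypotheses.** We do so for all sufficiently large Latin squares, for banded periodic patterns, and for random patterns.

The reduction to rank one fails for matrices, and it fails for CP decompositions, whose terms can be rescaled separately. It holds here because all entries share one core that has no symmetry. This core ties together even disconnected parts of the pattern.

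Our method adapts the pinning, or correlation rounding, technique of information theory [12], [13], and in particular its form for graphs of high degree [14]. We replace entropy by transcendence degree. Mutual information is then an integer, so a small average gives exact independence at most sampled positions. At such a position, one observed equation becomes a multilinear identity between the true core and a competing core. No result of [1] is used.

Section II gives notation and an example. Section III proves the main theorem. Section IV applies it to explicit and random patterns, and Section V examines its assumptions. Section VI concludes.

## II. Background

### A. Preliminaries and Notations

Fix $d\ge3$. Let $V=V_1\sqcup\dots\sqcup V_d$ be the set of slices of an $n_1\times\dots\times n_d$ tensor, so $|V_i|=n_i$. A position $e=(e_1,\dots,e_d)$ is identified with the set of $d$ slices that contain it. A *pattern* is a set of positions, and $\Omega$ is the sampling pattern.

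Put $E_i=\mathbb C^{r_i}$, $r=\min_i r_i$ and $R=\max_i r_i$. Write $r_v=r_i$ for $v\in V_i$. The sampled tensor has Tucker rank $(r_1,\dots,r_d)$ and is written as
$$T(e)=C(p_e):=C(p_{e_1},\dots,p_{e_d}).$$
The core $C$ is a multilinear form on $E_1\times\dots\times E_d$, and $p_v\in E_i$ for $v\in V_i$. We assume that $T$ is *generic*: the entries of $C$ and of the $p_v$ are algebraically independent over $\mathbb Q$. This holds for almost all real parameters.

A *completion* is a complex tensor $T'$ of Tucker rank at most $(r_1,\dots,r_d)$ that agrees with $T$ on $\Omega$. We write $T'(e)=C'(q_e)$, with no genericity assumption on $C'$ or the $q_v$. A *change of basis* applies invertible maps of the $E_i$ to the $q_v$ and their inverses to $C'$. It does not change $T'$.

For finite tuples of complex numbers, define
$$H(a\mid b)=\operatorname{trdeg}\big(\mathbb Q(a,b)/\mathbb Q(b)\big),\qquad I(a;b\mid c)=H(a\mid c)-H(a\mid b,c).$$
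We also condition on subfields of $\mathbb C$. These quantities are nonnegative integers. As for entropy, the chain rule holds and conditioning does not increase $H$. In particular,
$$H(a\mid b,c)\ge H(a\mid b)-H(c\mid b).\tag{1}$$
Since $C$ is generic, (1) gives the following principle.

**(G)** If $C$ lies in an affine subspace of codimension $M$ defined over $\mathbb Q(w)$, then $M\le H(w)$.

We encode a linear subspace by its reduced echelon basis. A subspace of $\mathbb C^m$ of codimension at most $s$ then has $H\le sm$.

Call the rank vector *asymmetric* if the only linear maps $g_i:E_i\to E_i$ with $C(g_1\cdot,\dots,g_d\cdot)=C$ are scalar. This does not depend on the generic core chosen.

**Assumption 1.** The rank vector is asymmetric, and $R\le\Lambda r$ for a fixed $\Lambda\ge1$.

Asymmetry is known to be the usual case; see, e.g., [15]. Lemma 1 proves it whenever $\prod_{j\ne i}r_j>2\sum_jr_j$ for all $i$. For equal ranks, this covers $r\ge7$ when $d=3$ and $r\ge3$ when $d\ge4$.

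Let $\chi_e\in\mathbb Z^V$ be the indicator vector of $e$. For a pattern $P$, let $\operatorname{rk}P$ be the rank of $\{\chi_e:e\in P\}$. For $U\subseteq V$, let $P-U$ be the set of positions of $P$ that lie in no slice of $U$.

**Definition 1.** Let $P$ be a nonempty pattern.

- $P$ is *$(\Lambda,\ell)$-regular* if, for some $K$, every slice that meets $P$ contains between $K$ and $\Lambda K$ of its positions, and any two distinct slices share at most $K/\ell$ of them.
- $P$ is *$\kappa$-spread* if any $m$ distinct slices share at most $|P|/\kappa^m$ of its positions, for $1\le m\le d$. This is the usual notion for hypergraphs [16].
- The *load* of $P$ is
$$\operatorname{load}(P)=\max_{\emptyset\ne U\subseteq V}\frac{\operatorname{rk}P-\operatorname{rk}(P-U)}{|U|}.$$

### B. Problem Statement and a Motivating Example

Define the finitely generated abelian group
$$\Gamma(\Omega)=\langle\chi_e:\text{all positions }e\rangle\,/\,\langle\chi_e:e\in\Omega\rangle .$$
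For a homomorphism $\psi:\Gamma(\Omega)\to\mathbb C^*$, put $T^\psi(e)=\psi(\chi_e)T(e)$. Because $\mathbb C^*$ is divisible, there are scalars $\lambda_v$ with $\psi(\chi_e)=\prod_{v\in e}\lambda_v$. Thus the $T^\psi$ are exactly the diagonal rescalings of $T$ that fix the observed entries. They are distinct, since no entry of $T$ vanishes. In rank one, if $\Omega$ meets every slice, there are no other completions [4]. We ask when this remains true in higher rank.

**Example 1.** Let $G$ be a group of order $n$, and let $\Omega=\{(g,h,gh):g,h\in G\}$. Each column of each matricization contains a single sample, so no one rank constraint gives finite completability. Section IV shows that, for rank $(r,r,r)$ with $7\le r\le cn^{2/3}$ and an absolute constant $c>0$, the completions are exactly
$$T(g,h,k)\,\psi(ghk^{-1}),\qquad\psi\in\operatorname{Hom}(G,\mathbb C^*).$$
There are $|G/[G,G]|$ of them. The complex completion is unique if and only if $G$ is perfect.

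## III. Deterministic Conditions for Finite and Unique Completability

Assumption 1 is in force. We fix
$$\delta=(20d\Lambda)^{-d},\qquad\varepsilon=\frac{\delta}{72d\Lambda^2},\qquad A=24d^2\varepsilon^{-d},\qquad t=\lfloor\delta r\rfloor .$$
The constant $A$ depends only on $d$ and $\Lambda$. The choice of $\delta$ gives
$$(r/2)^{d-1}>6dtR^{d-2}.\tag{2}$$

Section III-A studies partial symmetries of the core, and Section III-B proves the pinning lemma. Section III-C shows that every completion has the core $C$. Section III-D identifies its factors, and Section III-E states the resulting criteria.

### A. Partial Symmetries of the Core Tensor

**Lemma 1.** Let $C$ be a generic core of any format, and let $0\le s<r$ satisfy $\prod_{j\ne i}(r_j-s)>(s+2)\sum_jr_j$ for all $i$. Let $L_j\subseteq E_j$ be any subspaces of codimension at most $s$.

(a) If linear maps $g_j:L_j\to E_j$ satisfy $C(g_1\cdot,\dots,g_d\cdot)=C$ on $\prod_jL_j$, then each $g_j$ is a scalar multiple of the inclusion.

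(b) If $y\in E_i$ and $C(y,\cdot)$ vanishes on $\prod_{j\ne i}L_j$, then $y=0$.

The proof is in Appendix A.

Under Assumption 1, conclusions (a) and (b) hold for $s=2t$. For $t\ge1$, this follows from (2). For $t=0$, conclusion (a) is asymmetry, and (b) holds because $T$ has Tucker rank exactly $(r_1,\dots,r_d)$.

**Definition 2.** An *$s$-matching* between $C$ and $C'$ is a tuple of subspaces $Y_i\subseteq E_i\oplus E_i$ such that the first projection of each $Y_i$ has codimension at most $s$ in $E_i$, and
$$C(y_1,\dots,y_d)=C'(z_1,\dots,z_d)\quad\text{whenever }(y_i,z_i)\in Y_i\text{ for all }i.$$
A position $e$ is *$s$-matched* if there are an $s$-matching and nonzero scalars $\alpha_i$ with $(p_{e_i},\alpha_iq_{e_i})\in Y_i$ for all $i$.

Being $s$-matched is unaffected by a change of basis or by rescaling the $q_v$.

**Lemma 2.** Every $t$-matching has the form $Y_i=\{(g_iz,z):z\in M_i\}$, where $g_i$ is linear and $M_i\subseteq E_i$ has codimension at most $t$. If $C'=C$ and $e$ is $t$-matched, then $q_v$ is a multiple of $p_v$ for every $v\in e$.

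*Proof.* If $(y,0)\in Y_i$, then $y=0$ by Lemma 1(b). So $Y_i$ is a graph over its second projection $M_i$, and $\dim M_i=\dim Y_i\ge r_i-t$. If $C'=C$, the $g_i$ are scalar by Lemma 1(a). ∎

### B. Algebraic Independence by Pinning

We first show that one equation between independent vectors yields a matching.

**Lemma 3.** Let $k\subseteq\mathbb C$ be an algebraically closed field containing the entries of $C$ and $C'$. Let $w_i=(y_i,z_i)\in E_i\oplus E_i$ satisfy
$$H(w_1,\dots,w_d\mid k)=\sum_iH(w_i\mid k),\qquad H(y_i\mid k)\ge r_i-s,\qquad C(y_1,\dots,y_d)=C'(z_1,\dots,z_d).$$
Then there is an $s$-matching with $w_i\in Y_i$ for all $i$.

*Proof.* Write $w_i=\sum_ac_{ia}w_{ia}$, where $w_{ia}\in k^{2r_i}$ and the scalars $c_{ia}\in k(w_i)$ are linearly independent over $k$. Let $Y_i$ be the complex span of the $w_{ia}$.

Algebraically independent extensions of an algebraically closed field are linearly disjoint [17, Ch. VIII, §4]. Hence the products $c_{1a_1}\cdots c_{da_d}$ are linearly independent over $k$. Expanding $C(y)-C'(z)=0$ shows that this multilinear form vanishes at every $(w_{1a_1},\dots,w_{da_d})$, and so on $\prod_iY_i$.

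The first projection of $Y_i$ is defined over $k$ and contains $y_i$. Its dimension is therefore at least $H(y_i\mid k)$. ∎

Write $x_v=(p_v,q_v)$. For a set $S$ of slices, $x_S$, $p_S$ and $q_S$ denote the corresponding tuples. The next lemma allows the observed equations to hold up to scalars $\varphi_e$, which will account for rescalings.

**Lemma 4 (Pinning).** Let $U\subseteq W\subseteq V$, and let $F$ be a pattern whose slices lie in $W$. Let $C'$ be any core, let $(q_v)_{v\in W}$ be any vectors with $q_v=p_v$ for $v\notin U$, and let $\xi$ be a finite tuple that includes $C$ and $C'$. Assume the following, with $b,c\ge0$.

1. Each slice contains at most $D$ positions of $F$, and two slices share at most $\Delta$.
2. The numbers $\varphi_e=C'(q_e)/C(p_e)$, $e\in F$, are nonzero and generate a subgroup of $\mathbb C^*$ of rank $\rho$.
3. For every $S\subseteq W$,
$$\sum_{v\in W\setminus S}r_v-H(p_{W\setminus S}\mid\xi,x_S)\le b+c\,|S\cap U|.\tag{3}$$

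Put $B=2b+4\varepsilon c|U|$. For each integer $s\ge0$, the number of positions of $F$ that are not $s$-matched is at most
$$\frac{DB}{s+1}+d\Delta\varepsilon^{-d}\big(2R|U|+B+\rho\big).\tag{4}$$

*Proof.* Let $S$ contain each slice of $W$ independently with probability $\theta\in[\varepsilon,2\varepsilon]$. For any function $f$ of $S$,
$$\frac{d}{d\theta}\mathbb Ef(S)=\sum_{w\in W}\mathbb E\big[f(S\cup w)-f(S\setminus w)\big].\tag{5}$$

*Choice of $\theta$.* Put $\operatorname{def}_v=r_v-H(p_v\mid\xi,x_{S\setminus v})$. It does not depend on whether $v\in S$. By subadditivity, $\sum_{v\notin S}\operatorname{def}_v$ is at most the left side of (3). Taking expectations and using $\theta\le1/2$ gives
$$\sum_{v\in W}\mathbb E\operatorname{def}_v\le B.\tag{6}$$

Let $h_v(\theta)=\mathbb EH(x_v\mid\xi,x_{S\setminus v})$. This function is nonincreasing. It lies in $[0,2R]$, and for $v\notin U$ it equals $r_v-\mathbb E\operatorname{def}_v$. So $\sum_vh_v$ decreases by at most $2R|U|+B$ on $[\varepsilon,2\varepsilon]$.

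Let $\rho(S)$ be the rank of the group generated by the $\varphi_e$ with $e\in F$ and $e\subseteq S$. The function $g(\theta)=\mathbb E\rho(S)$ is nondecreasing and lies in $[0,\rho]$. By the mean value theorem, we can fix $\theta$ with
$$g'(\theta)-\sum_vh_v'(\theta)\le\big(2R|U|+B+\rho\big)/\varepsilon.\tag{7}$$

For $e\in F$, let $k_e$ be the algebraic closure of $\mathbb Q(\xi,x_{S\setminus e})$ in $\mathbb C$. Consider three properties of a pair $v\in e$:

- (P1) $H(p_v\mid k_e)\ge r_v-s$.
- (P2) $I(x_v;x_{e\setminus v}\mid k_e)=0$.
- (P3) Some positive power of $\varphi_e$ is the product of an element of $k_e(x_v)$ and an element of $k_e(x_{e\setminus v})$.

*Failures of (P1).* A failure implies $\operatorname{def}_v\ge s+1$. By (6), the expected number of failing pairs is at most $DB/(s+1)$.

*Failures of (P2).* Put $J_{vw}=\mathbb EI(x_v;x_w\mid\xi,x_{S\setminus\{v,w\}})$. By (5), $-h_v'=\sum_{w\ne v}J_{vw}$. If $e\setminus v=\{w_1,\dots,w_{d-1}\}$, the chain rule gives
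$$I(x_v;x_{e\setminus v}\mid k_e)=\sum_mI\big(x_v;x_{w_m}\mid\xi,x_{S\setminus e},x_{w_1},\dots,x_{w_{m-1}}\big).$$
The event $S\cap(e\setminus\{v,w_m\})=\{w_1,\dots,w_{m-1}\}$ is independent of $S\setminus e$ and has probability at least $\theta^{d-2}$. So the $m$-th term has expectation at most $\theta^{2-d}J_{vw_m}$. Each pair $v,w$ lies in at most $\Delta$ positions, and $I$ is an integer. Hence the expected number of failing pairs is at most $-\Delta\theta^{2-d}\sum_vh_v'$.

*Failures of (P3).* Fix $S$ and $v$, and put $m=\rho(S\cup v)-\rho(S\setminus v)$. Work in the vector space $\mathbb C^*\otimes\mathbb Q$. Choose $f_1,\dots,f_m\in F$, with $v\in f_j\subseteq S\cup v$, such that the $\varphi_{f_j}$ span all $\varphi_f$ with $f\subseteq S\cup v$ modulo those with $f\subseteq S\setminus v$.

Suppose $v\in e\subseteq S\cup v$ and $e\cap f_j=\{v\}$ for all $j$. Then $\varphi_{f_j}\in k_e(x_v)$, while $\varphi_f\in k_e(x_{e\setminus v})$ for $f\subseteq S\setminus v$. So (P3) holds. It therefore fails for at most $(d-1)\Delta m$ positions $e$ with $v\in e\subseteq S\cup v$.

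Failure of (P3) depends only on $S\setminus e$. It is thus independent of the event $e\setminus v\subseteq S$, which has probability $\theta^{d-1}$. By (5), the expected number of failing pairs is at most $(d-1)\Delta\theta^{1-d}g'$.

*Conclusion.* By (7), for some $S$ the total number of failures is at most (4). Let $e$ have no failure. By (P2), the $x_v$, $v\in e$, are mutually independent over $k_e$. By (P3), there is an integer $M\ge1$ such that, for each $v\in e$,
$$\varphi_e^M=\alpha_v\beta_v,\qquad\alpha_v\in k_e(x_v),\quad\beta_v\in k_e(x_{e\setminus v}).$$
The number $\omega=\varphi_e^M/\prod_v\alpha_v$ lies in $k_e(x_{e\setminus v})$ for every $v\in e$. If $\omega$ is algebraic over both $k_e(x_X)$ and $k_e(x_{X'})$, where $X,X'\subseteq e$, then
$$H(\omega\mid k_e,x_{X\cap X'})\le I(x_X;x_{X'}\mid k_e,x_{X\cap X'})=0.$$
Repeating this step gives $\omega\in k_e$.

Taking roots, we obtain $\varphi_e=\prod_{v\in e}\tau_v$, with $\tau_v\ne0$ algebraic over $k_e(x_v)$. The vectors $(p_v,q_v/\tau_v)$ satisfy the hypotheses of Lemma 3. So $e$ is $s$-matched. ∎

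### C. Determining the Core Tensor

Fix a completion $T'(e)=C'(q_e)$. In this subsection, $P\subseteq\Omega$ is $AR$-spread and $(\Lambda,\ell)$-regular, with parameter $K$ and $\ell\ge AR$. Let $N$ be the number of slices that it meets. Then $N\ge\ell$ and $KN/d\le|P|\le\Lambda KN/d$.

The core $C'$ has many entries, and conditioning on it could destroy the genericity of the $p_v$. The next lemma, proved in Appendix B, prevents this.

**Lemma 5.** Let $F$ be a $\kappa$-spread pattern that meets at most $N$ slices, where $\kappa\ge2^{2d+3}R/\varepsilon$. There is a set $S_0$ of at most $\varepsilon N$ of these slices such that the tensors $p_{e_1}\otimes\dots\otimes p_{e_d}$, for $e\in F$ with $e\subseteq S_0$, span $E_1\otimes\dots\otimes E_d$.

**Lemma 6.** Let $F\subseteq P$ have at least $KN/(2d)$ positions, and let $0<c\le3R$. Suppose that
$$H(q_S\mid p_S)\le c\,(\varepsilon N+|S|)\tag{8}$$
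for every set $S$ of slices met by $F$. If $s\ge0$ is an integer with $s+1\ge\delta c/\Lambda$, then all but at most $KN/(4d)$ positions of $F$ are $s$-matched.

*Proof.* Since $|F|\ge|P|/(2\Lambda)$, the pattern $F$ is $AR/(2\Lambda)$-spread. Take $S_0$ from Lemma 5. The equations $C(p_e)=C'(q_e)$, for $e\in F$ with $e\subseteq S_0$, show that the entries of $C$ lie in $\mathbb Q(C',x_{S_0})$. For $S'\supseteq S_0$, the chain rule therefore gives
$$H(C',q_{S'}\mid C,p_{S'})=H(C',q_{S'}\mid p_{S'})-\prod_ir_i\le H(q_{S'}\mid p_{S'}).\tag{9}$$

Discard the at most $\Lambda K\varepsilon N$ positions that meet $S_0$. Apply Lemma 4 to the rest, with $\xi=(C,C',x_{S_0})$ and with $U=W$ the slices of $F$ outside $S_0$. Here $D=\Lambda K$, $\Delta=K/\ell$, and every $\varphi_e$ equals $1$.

By (1), (8) and (9) with $S'=S\cup S_0$, condition (3) holds with $b=2\varepsilon cN$. Thus $B\le8\varepsilon cN\le RN$. The number of discarded or unmatched positions is at most
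$$KN\left(\varepsilon\Lambda+\frac{8\varepsilon\Lambda^2}{\delta}+\frac{3d\varepsilon^{-d}R}{\ell}\right)\le\frac{KN}{4d}.\qquad∎$$

**Theorem 1.** Under Assumption 1, suppose that $\Omega$ contains an $AR$-spread, $(\Lambda,\ell)$-regular pattern with $\ell\ge AR$. Then every completion of a generic $T$ satisfies $C'=C$ after a change of basis.

*Proof.* Apply Lemma 6 to $P$ with $c=R$ and $s=t$, for which (8) is trivial. The set $F$ of $t$-matched positions of $P$ then has at least $KN/(2d)$ elements.

Let $\sigma\le t$ be the least integer for which a $\sigma$-matching exists. By Lemma 2, its $i$-th member contains a subspace of dimension $r_i-\sigma$ on which both projections are injective. After a change of basis, we therefore have
$$C'=C\quad\text{on }L_1\times\dots\times L_d,\qquad\operatorname{codim}L_i=\sigma .$$
If $\sigma=0$, we are done. Suppose $\sigma\ge1$.

*Step 1: Normalizing the matchings.* Let $Y_j=\{(g_jz,z):z\in M_j\}$ be any $t$-matching. On $\prod_j(M_j\cap L_j)$ we have $C(g_1\cdot,\dots,g_d\cdot)=C'=C$. By Lemma 1 with $s=2t$, the map $g_j$ acts on $M_j\cap L_j$ as a scalar $\mu_j$, and $\prod_j\mu_j=1$.

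Replacing each $g_j$ by $g_j/\mu_j$ gives another $t$-matching, which we call *normalized*. It contains $(z,z)$ for all $z\in M_j\cap L_j$. Let $\widehat Y_i$ be the sum of the diagonal $\{(z,z):z\in L_i\}$ and the $i$-th members of all normalized matchings. For each $v\in V_i$ met by $F$, we have $(p_v,\alpha q_v)\in\widehat Y_i$ for some $\alpha\ne0$.

*Step 2: The diagonal has codimension at most $2\sigma$ in $\widehat Y_i$.* Let $Z=\{y:(y,0)\in\widehat Y_i\}$ and $m=\dim Z$. The codimension is at most $m+\sigma$, so it suffices to exclude $m>\sigma$.

Assume $m>\sigma$. For $(y,z)\in E_i\oplus E_i$, let $\Phi(y,z)$ be the form $C(y,\cdot)-C'(z,\cdot)$ on $\prod_{j\ne i}L_j$. The linear map $\Phi$ vanishes on the diagonal. Hence $\Phi(\widehat Y_i)$ is spanned by fewer than $2m$ forms $\Phi(y,z)$, each with $(y,z)$ in a normalized matching.

Each of these forms vanishes on a product of subspaces of codimension at most $t$ in the $L_j$. In coordinates of the $L_j$, those subspaces have $H\le dtR$. The forms vanishing on their product make up a space of dimension at most $dtR^{d-2}$. So each form has $H\le2dtR^{d-2}$.

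For $y\in Z$, the restriction of $C(y,\cdot)$ to $\prod_{j\ne i}L_j$ equals $\Phi(y,0)$, and so is a linear combination of these forms. Let $w$ consist of the $L_j$, a basis of $Z$, the forms, and the coefficients of the combinations for that basis. Then
$$H(w)\le d\sigma R+mR+4dmtR^{d-2}+2m^2\le6dmtR^{d-2}.$$
The tuple $w$ determines $C$ on $Z\times\prod_{j\ne i}L_j$, which imposes at least $m(r/2)^{d-1}$ independent affine conditions. This contradicts (G) and (2).

*Step 3: Pinning again.* By Step 2, $\widehat Y_i$ is specified by $L_i$ and at most $2\sigma$ further vectors. So all the $\widehat Y_i$ together have $H\le5d\sigma R$. Moreover, the first projection of $\widehat Y_i$ has kernel of dimension at most $2\sigma$. Hence $H(q_v\mid p_v,\widehat Y_i)\le2\sigma+1$ for each $v\in V_i$ met by $F$. For any set $S$ of such slices,
$$H(q_S\mid p_S)\le5d\sigma R+3\sigma|S|\le3\sigma(\varepsilon N+|S|),$$
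because $N\ge AR$. Lemma 6 with $c=3\sigma$ and $s=\sigma-1$ now gives a $(\sigma-1)$-matched position. This contradicts the choice of $\sigma$. ∎

### D. Determining the Factors

**Lemma 7.** Let $T'(e)=C(q_e)$ be a completion, and let $P\subseteq\Omega$ be $(\Lambda,\ell)$-regular with $\ell\ge AR$. Let $U$ be the set of slices $v$ met by $P$ for which $q_v$ is not a multiple of $p_v$. If $U\ne\emptyset$, then
$$\operatorname{rk}P-\operatorname{rk}(P-U)>\ell|U|/A.$$

*Proof.* Let $W$ be the set of slices met by $P$. For $v\in W\setminus U$, write $q_v=\lambda_vp_v$. Here $\lambda_v\ne0$, since the observed entries are nonzero. Put $\lambda_v=1$ on $U$, and replace every $q_v$ by $q_v/\lambda_v$.

For $e\in P$, we now have $\varphi_e=\prod_{v\in e}\lambda_v^{-1}$. This is the image of $\chi_e$ under a homomorphism, and it equals $1$ on $P-U$. So the $\varphi_e$ generate a group of rank $\rho\le\operatorname{rk}P-\operatorname{rk}(P-U)$.

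Let $F$ consist of the positions of $P$ that meet $U$. Then $|F|\ge K|U|/d$, and by Lemma 2 none of them is $t$-matched. Apply Lemma 4 with $\xi=C$ and $s=t$. By (1), condition (3) holds with $b=0$ and $c=R$, so $B=4\varepsilon R|U|$. We obtain
$$\frac{K|U|}{d}\le\frac{4\varepsilon\Lambda^2K|U|}{\delta}+\frac{d\varepsilon^{-d}K}{\ell}\big(3R|U|+\rho\big)\le\frac{K|U|}{4d}+\frac{d\varepsilon^{-d}K\rho}{\ell}.$$
Hence $\rho\ge18\,\ell|U|/A$. ∎

### E. Finite and Unique Completability

**Theorem 2.** Let $d\ge3$, let Assumption 1 hold, and let $A=A(d,\Lambda)$ be as above. Suppose that $\Omega$ contains patterns $P_1,\dots,P_m$, not necessarily disjoint, such that:

1. every slice meets some $P_j$;
2. each $P_j$ is $(\Lambda,\ell_j)$-regular with $\ell_j\ge A\max\{R,\operatorname{load}(P_j)\}$;
3. $P_1$ is $AR$-spread.

Then the completions of every generic $T$ are exactly the tensors $T^\psi$ with $\psi\in\operatorname{Hom}(\Gamma(\Omega),\mathbb C^*)$.

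*Proof.* By Theorem 1, a completion can be written as $T'(e)=C(q_e)$. Lemma 7 and condition 2 show that $q_v=\lambda_vp_v$ on every slice met by some $P_j$, and hence on every slice. Thus $T'(e)=T(e)\prod_{v\in e}\lambda_v$. The product equals $1$ on $\Omega$, so the $\lambda_v$ are nonzero and define a homomorphism $\psi$. The converse was shown in Section II-B. ∎

**Corollary 1.** Under the hypotheses of Theorem 2, write $\Gamma=\Gamma(\Omega)$.

(a) $T$ has finitely many completions if and only if $\operatorname{rk}\Omega=\sum_in_i-d+1$. It then has exactly $|\Gamma|$ complex completions. If $T$ is real, exactly $|\Gamma/2\Gamma|$ of them are real.

(b) The complex completion is unique if and only if $\Gamma=0$. For real $T$, the real completion is unique if and only if $\Gamma$ is finite of odd order.

(c) The entry at $e$ takes finitely many values over all complex completions if and only if $\chi_e$ has finite order in $\Gamma$. It takes one value if and only if $\chi_e=0$ in $\Gamma$.

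*Proof.* The lattice generated by all the $\chi_e$ has rank $\sum_in_i-d+1$. For real $T$, the tensor $T^\psi$ is real exactly when $\psi$ is real-valued. The claims follow from the structure of finitely generated abelian groups. ∎

The group $\Gamma$ is computed in polynomial time by a Smith normal form. It does not depend on the Tucker rank.

Without a bound on the load, the conclusion still holds on most slices.

**Theorem 3.** Under Assumption 1, let $\Omega$ meet every slice and be $AR$-spread and $(\Lambda,\ell)$-regular with $\ell\ge AR$. Every completion of a generic $T$ agrees with a diagonal rescaling of $T$ outside a set of at most $A|V|/\ell$ slices.

*Proof.* Apply Theorem 1 and Lemma 7 with $P=\Omega$, and use $\operatorname{rk}\Omega\le|V|$. ∎

## IV. Explicit and Random Sampling Patterns

In this section, $n_1=\dots=n_d=n$.

### A. Bounding the Load

Let $G_P=\sum_{e\in P}\chi_e\chi_e^{\top}$, and let $G$ be this matrix for the full pattern.

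**Lemma 8.** (a) If $P$ is preserved by a group of slice permutations that fixes each $V_i$ and acts transitively on it, then $\operatorname{load}(P)\le d$.

(b) If $G_P\succeq\beta G$ with $\beta>0$, and each slice contains at most $D$ positions of $P$, then $\operatorname{load}(P)\le dD/(\beta n^{d-1})$.

*Proof.* Let $\Pi$ be the orthogonal projector onto the column space of the $P\times V$ incidence matrix. Then $\operatorname{rk}P-\operatorname{rk}(P-U)$ is the dimension of the part of this space that is supported on positions meeting $U$. It is at most the sum of $\Pi_{ee}$ over those positions. Hence
$$\operatorname{load}(P)\le\max_v\sum_{e\ni v}\Pi_{ee}.$$

In case (a), the $n$ slices of a mode have equal sums, which add up to $\operatorname{rk}P\le dn$.

In case (b), $G_P$ and $G$ have the same kernel. With $+$ denoting the pseudoinverse,
$$\Pi_{ee}=\chi_e^\top G_P^+\chi_e\le\beta^{-1}\chi_e^\top G^+\chi_e\le\frac{dn}{\beta n^d}.\qquad∎$$

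### B. Latin Squares and Banded Patterns

Let $d=3$ and $A=A(3,1)$, and let the rank be $(r,r,r)$ with $r\ge7$.

**Corollary 2.** The conclusions of Theorem 2 and Corollary 1 hold for every Latin square of order $n\ge(Ar)^{3/2}$.

*Proof.* A Latin square is $(1,n)$-regular and $n^{2/3}$-spread. It satisfies $G_P=G/n$, so its load is at most $3$. ∎

For a group table, the equations $\lambda_g\mu_h\nu_{gh}=1$ force $\lambda$, $\mu$ and $1/\nu$ to be multiples of one character of the group. This proves Example 1.

**Example 2.** Let $K=\lceil Ar\rceil$ and $n\ge K^2$. Consider the band of $Kn$ positions
$$\Omega=\{(h-s,\,h,\,h+s):h\in\mathbb Z_n,\ 0\le s<K\}.$$
It is $(1,K)$-regular and $K$-spread, and its load is at most $3$ by Lemma 8(a). So Theorem 2 applies.

A rescaling fixes $\Omega$ when $\lambda_{h-s}\mu_h\nu_{h+s}=1$ for all $h$ and $s$. Comparing $s=0,1,2$ shows that the ratio $\lambda_h/\lambda_{h-1}$ equals $\nu_{h+1}/\nu_h$ and has period two. For odd $n$, this ratio is constant. The completions are then
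$$T(g,h,k)\,\zeta^{g-2h+k},\qquad\zeta^n=1.$$
There are exactly $n$ of them, and for real $T$ exactly one is real. For even $n$ there are infinitely many, since the factor $c^{(g\bmod2)-(k\bmod2)}$ fixes $\Omega$ for every $c\ne0$.

### C. A Probabilistic Condition

**Corollary 3.** Let Assumption 1 hold with $R^{d-1}\le n$. There is $A'=A'(d,\Lambda)$ such that, if each entry is observed independently with probability $\pi\ge A'(R+\log n)/n^{d-1}$, then with probability tending to one as $n\to\infty$, every generic $T$ is uniquely completable.

*Proof.* By monotonicity, assume that $\mu=\pi n^{d-1}$ equals $A'(R+\log n)$. Then $\mu=O(\sqrt n)$. With probability tending to one, every slice contains between $\mu/2$ and $3\mu/2$ samples, and any two slices share at most five.

The matrix Chernoff bound [18] concerns independent positive semidefinite $m\times m$ matrices of norm at most $L$ whose expectations sum to the identity. Their sum has least eigenvalue above $1/2$ with probability at least $1-me^{-1/(8L)}$. After normalizing on the range of $G$, it applies with $L=d/\mu$ and gives $G_\Omega\succeq(\pi/2)G$. So $\operatorname{load}(\Omega)\le3d$.

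For large $A'$ and $n$, the hypotheses of Theorem 2 now hold with $\max\{\Lambda,3\}$ in place of $\Lambda$ and $\ell=\mu/10$. Spreadness follows from $n\mu\ge A'R^d$ and $R\le\sqrt n$.

Finally, [6, Theorem 1.1] implies that $2n\log n$ uniformly random entries determine a generic complex rank-one tensor with probability tending to one. Hence $\Gamma(\Omega)=0$. ∎

For fixed rank, this is $O(n\log n)$ samples. The smallest order stated in [1] is $n^{2d/3}\log n$.

## V. The Role of the Assumptions

We use the following observation. Suppose that $C(q_e)$ is a rescaling of $T$, and that $q_v$ is a multiple of $p_v$ on at least $r_i+1$ slices of mode $i$. Then this holds on all slices of that mode. Indeed, comparing column spaces of the $i$-th matricizations gives $q_v=\lambda_vgp_v$ for one invertible $g$. Having $r_i+1$ eigenvectors in general position, $g$ is scalar.

- **The sample sizes have optimal order.** Suppose that two slices share at most one sample and that slice sizes are comparable. Apart from the load, Theorem 2 then asks only for $AR$ samples per slice and $(AR)^d$ in total. Finite completability requires at least $\prod_ir_i$ samples in total, and at least $r_i$ in each slice of mode $i$ when $n_i>r_i$.

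- **Asymmetry is necessary.** Let $\Omega$ consist of two large disjoint $m\times\dots\times m$ boxes. Each is $(1,m)$-regular and $m$-spread, with load at most $d$. If $C$ has a nonscalar symmetry, apply it to the factors of the second box only. The result is a completion that is not a rescaling. This covers matrices of rank at least two. It also covers $r_1=r_2\cdots r_d>1$, which amounts to leaving the first rank component unused.

- **The load condition cannot be dropped.** For $d=3$ and large $K$, take $K$ disjoint Latin squares of order $K$. Add a slice $v$ of mode 1 with $K$ samples, the $j$-th of which uses two slices of the $j$-th square. The pattern is $(2,K/2)$-regular and $K$-spread. Replace $p_v$ by a general vector. In the $j$-th square, multiply the mode-2 factors by $c_j$ and the mode-1 factors by $1/c_j$, choosing $c_j$ to restore the $j$-th sample of $v$. This completion is not a rescaling.

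## VI. Conclusions

For comparable, asymmetric ranks, we have found all completions of a generic Tucker tensor from any pattern that is covered by regular subpatterns of small load, one of which is spread. The completions are the diagonal rescalings that fix the samples. Finite and unique completability, for the whole tensor or for a single entry, are therefore decided by an abelian group that does not depend on the rank.

The constant $A$ is large and has not been optimized, and the proof gives no efficient completion algorithm. Patterns with very unequal slices that admit no regular cover remain outside the theorem.

## Appendix A: Proof of Lemma 1

(a) Let $\iota_j:L_j\to E_j$ be the inclusion, and put
$$a=\max_j\,\min_{\lambda\in\mathbb C}\operatorname{rank}(g_j-\lambda\iota_j).$$
Suppose that $a\ge1$, with the maximum attained at $j=i$.

Each $g_j$ is a multiple of $\iota_j$ plus a matrix of some rank $a_j\le a$. So $H(g_j\mid L_j)\le1+a_j(2r_j-a_j)\le2ar_j$. The tuple $w$ of all $L_j$ and $g_j$ therefore satisfies
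$$H(w)\le(s+2a)\sum_jr_j\le a(s+2)\sum_jr_j.$$

The core vanishes on the image of $\Psi=\bigotimes_jg_j-\bigotimes_j\iota_j$. Let $Q$ be a left inverse of $\bigotimes_{j\ne i}\iota_j$, and put $M=Q\bigotimes_{j\ne i}g_j$. Then
$$(\mathrm{id}\otimes Q)\Psi=g_i\otimes M-\iota_i\otimes\mathrm{id}.$$
In a basis that triangularizes $M$, this matrix is block triangular. Its diagonal blocks have the form $\mu g_i-\iota_i$, and each has rank at least $a$. Thus $\operatorname{rank}\Psi\ge a\prod_{j\ne i}(r_j-s)>H(w)$, contrary to (G).

(b) A nonzero $y$ imposes at least $\prod_{j\ne i}(r_j-s)$ independent linear conditions on $C$. The vector $y$ and the $L_j$ together have $H\le(s+1)\sum_jr_j$. This again contradicts (G). ∎

## Appendix B: Proof of Lemma 5

Color the slices met by $F$ independently. A slice of mode $i$ receives each color in $\{1,\dots,2r_i\}$ with probability $\varepsilon/(4r_i)$, and otherwise stays uncolored. Let $S_0$ be the set of colored slices, so $\mathbb E|S_0|\le\varepsilon N/2$.

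A *cell* is a choice of one color for each mode. Let $X$ count the positions of $F$ that are colored by a given cell. For a set $J$ of modes, two independent uniform positions of $F$ agree in all modes of $J$ with probability at most $\kappa^{-|J|}$. Hence
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\Big(1+\frac{4R}{\varepsilon\kappa}\Big)^d\le1+2^{-d-1}.$$
By Chebyshev's inequality, each cell is empty with probability at most $2^{-d-1}$. There are $2^d\prod_ir_i$ cells. By Markov's inequality, some coloring has $|S_0|\le\varepsilon N$ and at most $\prod_ir_i$ empty cells. Fix it, and let $F_0=\{e\in F:e\subseteq S_0\}$.

Choose generic vectors $\hat p_v\in\mathbb C^{2r_v}$ for $v\in S_0$. Let $\mathcal Z$ be the space of multilinear forms that vanish at $\hat p_e$ for all $e\in F_0$. Specializing $\hat p_v$ to the basis vector given by its color can only increase the dimension of this space. So $\dim\mathcal Z\le\prod_ir_i$.

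Suppose that a nonzero form on $\prod_iE_i$ vanishes at $p_e$ for all $e\in F_0$. Let $\tau$ be the lexicographically first index at which it has a nonzero coefficient. The existence of such a form, with first index $\tau$, is decided by ranks of matrices that are polynomial in the $p_v$. It therefore holds for every generic configuration.

For each $a\in\prod_i\{0,\dots,r_i\}$, apply this to the coordinates $a_i+1,\dots,a_i+r_i$ of the $\hat p_v$. We obtain an element of $\mathcal Z$ with first index $\tau+a$. These elements are linearly independent, so $\dim\mathcal Z\ge\prod_i(r_i+1)$. This is a contradiction. ∎

## References

[1] M. Ashraphijuo, V. Aggarwal, and X. Wang, "Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor," arXiv:1612.01597.

[2] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

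[3] F. Király, L. Theran, and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," *J. Mach. Learn. Res.*, vol. 16, 2015.

[4] T. Kahle, K. Kubjas, M. Kummer, and Z. Rosen, "The geometry of rank-one tensor completion," arXiv:1605.01678.

[5] J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa, "Identifiability of points and rigidity of hypergraphs under algebraic constraints," arXiv:2305.18990.

[6] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," arXiv:2408.03504.

[7] A. Zhang, "Cross: Efficient low-rank tensor completion," *Ann. Statist.*, vol. 47, 2019.

[8] C. Kanatsoulis, X. Fu, N. Sidiropoulos, and M. Akçakaya, "Tensor completion from regular sub-Nyquist samples," arXiv:1903.00435.

[9] K. D. Harris and Y. Zhu, "Deterministic tensor completion with hypergraph expanders," arXiv:1910.10692.

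[10] K. D. Harris, O. López, A. Read, and Y. Zhu, "Spectral gap-based deterministic tensor completion," arXiv:2306.06262.

[11] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *J. Combin. Theory Ser. B*, 2025.

[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[14] F. Brandão and A. Harrow, "Product-state approximations to quantum states," *Commun. Math. Phys.*, vol. 342, 2016.

[15] D. Sauerwein, N. Wallach, G. Gour, and B. Kraus, "Transformations among pure multipartite entangled states via local operations are almost never possible," *Phys. Rev. X*, vol. 8, 2018.

[16] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, 2021.

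[17] S. Lang, *Algebra*, rev. 3rd ed. Springer, 2002.

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
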